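\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{prb}{Problem}[section]

\begin{document}

\title{Optimum Predetermined Fusion Rules in Minimax Decentralized Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax decentralized detection is considered for networks without a fusion center, whose fusion rule is fixed before the distributions are known. The best such rule is sought. It must reach error probability $\varepsilon$ whenever an optimum network with a fusion center and $n$ sensors does. For identical sensors and a rule that reverses its decision at most $m$ times as the number of votes grows, the least number of sensors is shown to be
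$(1+o(1))\,n\max\{c_*,(8n/\ln(1/\varepsilon))^{1/m}\}$
as $\varepsilon\to0$ and $n/\ln(1/\varepsilon)\to\infty$, uniformly in $m$. Here $c_*\approx2.557$ is the solution of an explicit equation. Hence, every monotone rule needs quadratically many sensors, whereas a rule with logarithmically many reversals needs $c_*n$, and no rule needs fewer. For non-identical sensors and counting rules, the answer is $(1+1/m+o(1))n$.
\end{abstract}

\begin{IEEEkeywords}
Distributed Detection, Minimax Testing, Data Fusion, Counting Rules, Chernoff Information
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
In decentralized detection, each sensor reduces its observation to a short message, here one bit, and a fusion rule turns the messages into a final decision \cite{Varshney}. In a decentralized detection network with a fusion center (DDN-WF), both the local rules and the fusion rule are tuned to the distributions of the observations. In a network without a fusion center (DDN-WoF), in the sense of \cite{GZ}, only the local rules are tuned. The fusion rule is part of the protocol and is chosen in advance.

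The usual choice is majority voting. G\"ul and Zoubir \cite{GZ} found its maximum loss over all distributions for identical sensors. This loss tends to $1/2$: the DDN-WoF can be almost useless on a problem which the DDN-WF solves almost perfectly. They concluded that installing a fusion center is preferable to adding sensors. However, majority voting is only one of the rules that can be chosen in advance. Once the sensors have computed the number of votes, for example by average consensus, they can evaluate any function of it. This raises the question of which rule should be chosen, and how much of the loss is unavoidable.

Earlier work mostly concerns either a tuned fusion rule or a particular fixed one. With a tuned rule, identical sensors attain the optimum error exponent \cite{Tsi}, and the cost of quantization in the number of sensors is at most logarithmic \cite{PJL}. For majority voting, Richter et al.\ \cite{Richter} give a sufficient number of sensors of order $d^{-2}$, where $d$ is the Jensen--Shannon divergence, against $d^{-1}$ for the centralized test. The cost of AND and threshold rules in uniformity testing is studied in \cite{MMO}, and aggregation that is robust to unknown correlations in \cite{ABTZ}. Three devices used below are known from voting theory: voters who randomize in order to adapt to a quota \cite{FP}, voters who ignore their signals and thereby shift the quota \cite{CG}, and non-monotone counting rules, which arise in \cite{Chwe} from incentive constraints. The optimization of a single fusion rule against all pairs of distributions does not appear to have been considered.

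In this paper, that optimization is solved to first order in the number of sensors. The answer depends on the number $m$ of times the rule may reverse its decision as the number of votes grows. To replace a DDN-WF with $n$ sensors, order $n^{1+1/m}$ identical sensors are necessary and sufficient. For small error probabilities the leading constant is found for every $m$. Majority voting is asymptotically the best monotone rule. Among all rules, the absence of a fusion center costs only the factor $c_*\approx 2.557$.

Section~\ref{sec:def} defines the problem. Section~\ref{sec:con} derives the constraints which every fusion rule obeys. Section~\ref{sec:main} contains the main theorem and its generalizations, and Section~\ref{sec:end} concludes the paper. The remaining proofs are collected in Appendices~\ref{app:psi}--\ref{app:gold}.

\section{Problem Definition}\label{sec:def}
Let $(P_0,P_1)$ be a pair of probability measures on an arbitrary measurable space $\Omega$. Sensor $i$ observes $Y_i$, which has the distribution $P_j$ under the hypothesis $\mathcal H_j$.

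\subsection{Decision and fusion rules}
A decision rule is a measurable map $\phi:\Omega\to[0,1]$, the probability of sending $1$. Its \emph{operating point} is $(p,q)=(E_0\phi,E_1\phi)$. A fusion rule for $K$ sensors is a map $\gamma:\{0,1\}^K\to[0,1]$, the probability of deciding for $\mathcal H_1$. With the overall false alarm and miss probabilities $P_{F_0}$ and $P_{M_0}$, the error probability under the worst prior is
\[
R=\max\{P_{F_0},P_{M_0}\}.
\]
Let $g(k)$ be the average of $\gamma$ over the inputs with $k$ ones. The number of \emph{switches} of $\gamma$ is the number of sign changes in $g(0)-\frac12,\dots,g(K)-\frac12$, zeros being deleted. Every monotone rule, symmetric or not, has at most one switch. A \emph{counting rule} depends on its input only through $k$.

\subsection{Assumptions}
\begin{assumption}
Under each hypothesis the observations are independent and identically distributed. The sensors and the fusion rule randomize independently of each other.
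\end{assumption}
\begin{assumption}
The decision rules of both networks, and the fusion rule of the DDN-WF, may depend on $(P_0,P_1)$. The fusion rule of the DDN-WoF may not.
\end{assumption}
In contrast to \cite{GZ}, the likelihood ratio may have point masses, and the decision rules need not be likelihood ratio tests.

\subsection{Objectives}
For $0<\varepsilon<1/2$, let $\mathcal P(n,\varepsilon)$ be the class of pairs for which a DDN-WF with $n$ sensors reaches $R\le\varepsilon$. This network may use non-identical decision rules and any fusion rule. A fusion rule \emph{serves} a pair if it reaches $R\le\varepsilon$ with some choice of identical decision rules. It is \emph{universal} if it serves every pair in $\mathcal P(n,\varepsilon)$.

\begin{prb}\label{prb1}
For $m\in\{1,2,\dots,\infty\}$, what is the least number of sensors $K_m(n,\varepsilon)$ for which a universal fusion rule with at most $m$ switches exists?
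\end{prb}
\begin{prb}\label{prb2}
What is the corresponding number $\widetilde K_m(n,\varepsilon)$ for counting rules, if the DDN-WoF may use non-identical decision rules?
\end{prb}
Throughout,
\[
\ell=\ln(1/\varepsilon),\qquad a=\ell/n .
\]
Unless stated otherwise, limits are taken along an arbitrary sequence of triples $(n,\varepsilon,m)$ with
\begin{equation}\label{regime}
\varepsilon\to0,\qquad a\to0 .
\end{equation}
Thus the network is reliable, while a single sensor may be weak. No condition is placed on $m$.

\section{Constraints on Predetermined Fusion Rules}\label{sec:con}

\subsection{Constraints on the Operating Points}
The \emph{coordinates} of a point $(p,q)$ with $0\le p<q\le1$ are
\[
u=\ln\frac qp,\qquad v=\ln\frac{1-p}{1-q}.
\]
They range over $(0,\infty]^2$ and determine the point through
\begin{equation}\label{odds}
\frac p{1-p}=\frac{1-e^{-v}}{e^u-1},\qquad \frac q{1-q}=\frac{e^v-1}{1-e^{-u}} .
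\end{equation}
The point $(1-q,1-p)$ has the coordinates $(v,u)$. Let $B(u,v)$ denote the pair of Bernoulli distributions with parameters $p$ and $q$. The following lemma is Blackwell's order \cite{Blackwell} for such pairs.

\begin{lem}\label{lem:order}
The point with coordinates $(u',v')$ is an operating point of $B(u,v)$ if and only if $u'\le u$ and $v'\le v$. In that case it is an operating point of every pair that has an operating point with coordinates $(u,v)$.
\end{lem}
\begin{proof}
The operating points of $B(u,v)$ form the parallelogram with vertices $(0,0)$, $(p,q)$, $(1,1)$, $(1-p,1-q)$. The two inequalities describe its part above the diagonal. The second claim follows by composing decision rules.
\end{proof}

The Chernoff information of $B(u,v)$ is
\[
C(u,v)=\sup_{0<s<1}\{-\ln M(s)\},\qquad M(s)=p^{1-s}q^s+(1-p)^{1-s}(1-q)^s .
\]
It is positive, symmetric and lower semicontinuous, and $C(\infty,v)=v$. By data processing it is nondecreasing in each argument. For finite $u,v$ it is continuous, and there is a \emph{Chernoff threshold} $t\in(p,q)$ with $D(t\|p)=D(t\|q)=C(u,v)$, where $D$ is the binary relative entropy \cite[Section 11.9]{CT}.

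For weak sensors, $C$ factorizes. Define
\[
\psi(u)=\sup_{0<s<1}H_s(u),\qquad H_s(u)=s-\frac{e^{su}-1}{e^u-1},\qquad H_s(\infty)=s .
\]
\begin{lem}\label{lem:psi}
The function $\psi$ is a continuous increasing bijection from $(0,\infty]$ to $(0,1]$, and $\psi(u)\sim u/8$ as $u\to0$. Uniformly as $\min\{u,v\}\to0$,
\begin{equation}\label{factor}
C(u,v)=(1+o(1))\,8\,\psi(u)\psi(v).
\end{equation}
\end{lem}
The proof is given in Appendix~\ref{app:psi}. By monotonicity, if either side of \eqref{factor} tends to zero then so does $\min\{u,v\}$, and hence \eqref{factor} applies.

\subsection{Constraints on the Error Probability}
\begin{lem}\label{lem:conv}
(a) If $C(u,v)\ge a$, then $B(u,v)\in\mathcal P(n,\varepsilon)$.

(b) Suppose that a fusion rule reaches $R\le\varepsilon$ from $N\ge\ell$ independent bits, each with Chernoff information at most $\bar C$. Then $N\bar C\ge\ell-O(\ell^{3/4})$, with an absolute implied constant.
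\end{lem}
Part (a) is Chernoff's bound. Part (b) is a uniform version of the converse of Shannon, Gallager and Berlekamp \cite{SGB}, and is proven by their method in Appendix~\ref{app:conv}. It has two consequences. First, after complementing a decision rule if necessary,
\begin{equation}\label{point}
\text{every pair in }\mathcal P(n,\varepsilon)\text{ has an operating point with }C(u,v)\ge(1-o(1))a .
\end{equation}
Second, a network with $K$ sensors that reaches $R\le\varepsilon$ on $B(\infty,a)$ satisfies $\max\{K,\lceil\ell\rceil\}\,a\ge(1-o(1))\ell$, since constant bits can be added. As $\ell=o(n)$,
\begin{equation}\label{trivial}
K_m(n,\varepsilon)\ge(1-o(1))n,\qquad \widetilde K_m(n,\varepsilon)\ge(1-o(1))n .
\end{equation}

\subsection{Constraints Imposed by the Number of Switches}
If each sensor sends $1$ with probability $x$, the network decides for $\mathcal H_1$ with probability
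\[
F(x)=\sum_{k=0}^K g(k)\binom Kk x^k(1-x)^{K-k}.
\]
Let $A_0=\{x\in[0,1]:F(x)\le\varepsilon\}$ and $A_1=\{x\in[0,1]:F(x)\ge1-\varepsilon\}$. A \emph{transition} is an interval $[x,y]$ with one endpoint in each of these sets and no interior point in either. It is \emph{rising} if $x\in A_0$, and is then given the coordinates of $(x,y)$. Otherwise it is \emph{falling}, and is given the coordinates of $(1-y,1-x)$. The second convention reflects that the sensors use a falling transition by complementing their bits.

\begin{lem}\label{lem:trans}
The transitions of a rule with at most $m$ switches have disjoint interiors, and there are at most $\min\{m,K\}$ of them. If the rule serves $B(u,v)$, then some transition has coordinates $u'\le u$, $v'\le v$. If $K\ge\ell$, every transition satisfies
\begin{equation}\label{transC}
C(u',v')\ge(1-o(1))\,\ell/K .
\end{equation}
\end{lem}
\begin{proof}
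The interiors are distinct components of the complement of $A_0\cup A_1$, and each contains a root of $F-\frac12$. Descartes' rule of signs, applied to $(F(x)-\frac12)/(1-x)^K$ as a polynomial in $x/(1-x)$, bounds the number of these roots.

If $B(u,v)$ is served, it has an operating point $(p',q')\in A_0\times A_1$. Both sets are closed, so a transition lies between $p'$ and $q'$, which can be taken rising if $p'<q'$ and falling otherwise. Shrinking an interval decreases both coordinates. Hence the second claim follows from Lemma~\ref{lem:order}, applied to $(p',q')$ or to $(1-p',1-q')$. The last claim is Lemma~\ref{lem:conv}(b).
\end{proof}

\section{The Minimum Loss Between DDN-WoF and DDN-WF}\label{sec:main}
Two effects limit a universal rule. If it has few transitions, each must serve a wide range of pairs. If it has many, they compete for room near the ends of $[0,1]$, where the number of ones, or of zeros, is approximately Poisson distributed. The constant $c_*$ comes from the second effect.

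\subsection{Derivation of the Minimum Number of Sensors}
The Chernoff information of two Poisson distributions with means $0\le x<y$ is
\[
\Gamma(x,y)=\sup_{0<s<1}\{(1-s)x+sy-x^{1-s}y^s\}=(y-x)\,\psi(\ln(y/x)).
\]
Let $T(x)$ be the unique $y>x$ with $\Gamma(x,y)=1$, and put
\[
W(x)=T(x)-x,\qquad V(x)=W(T(x))/W(x).
\]
In terms of $u=\ln(T(x)/x)\in(0,\infty]$,
\begin{equation}\label{param}
W(x)=\frac1{\psi(u)},\qquad x=\frac{1}{\psi(u)(e^u-1)},\qquad T(x)=\frac{1}{\psi(u)(1-e^{-u})} .
\end{equation}

\begin{lem}\label{lem:W}
The function $W$ is continuous and concave on $[0,\infty)$, and increases strictly from $1$ to $\infty$. The function $V$ is nonincreasing. The equation
\begin{equation}\label{cstar}
W(T(x_*))=W(x_*)^2
\end{equation}
has exactly one solution.
\end{lem}
The proof is given in Appendix~\ref{app:W}. Define $c_*=W(x_*)=V(x_*)$. Numerically, $x_*\approx0.068$, $T(x_*)\approx2.625$, $T(T(x_*))\approx9.16$ and $c_*\approx2.557$. These values are not used in the proofs. By Lemma~\ref{lem:W}, for all $x\ge0$,
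\begin{equation}\label{WV}
\max\{W(x),V(x)\}\ge c_*,\qquad\text{and}\qquad W(x)\ge c_*\ \Longrightarrow\ V(x)\le c_* .
\end{equation}
Problem~\ref{prb1} can now be answered.

\begin{thm}\label{thm:main}
In the limit \eqref{regime}, uniformly in $m\in\{1,2,\dots,\infty\}$,
\begin{equation}\label{main}
K_m(n,\varepsilon)=(1+o(1))\;n\,\max\left\{c_*,\ \Big(\frac{8n}{\ln(1/\varepsilon)}\Big)^{1/m}\right\},
\end{equation}
where $1/\infty=0$. The right hand side is attained by deterministic counting rules.
\end{thm}

\begin{proof}
In the first two parts a universal rule with $K=K_m(n,\varepsilon)$ sensors is considered. By \eqref{trivial}, $K\ge\ell$ eventually, so \eqref{transC} holds.

\emph{1) The bound $K\ge(1-o(1))n(8/a)^{1/m}$.}
Among the coordinates of the transitions, keep those that are minimal in the componentwise order. List them as $(u_j,v_j)$, $1\le j\le r\le m$, with
\[
u_1<\dots<u_r,\qquad v_1>\dots>v_r .
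\]
The pairs $B(a,\infty)$ and $B(\infty,a)$ are served, so $u_1\le a$ and $v_r\le a$. Let $j<r$. If $u<u_{j+1}$ and $v<v_j$, then $B(u,v)$ is not served, by Lemma~\ref{lem:trans}. Hence $C(u,v)<a$ by Lemma~\ref{lem:conv}(a), and lower semicontinuity gives $C(u_{j+1},v_j)\le a$. In particular $C(u_j,v_j)\le a$ for all $j\le r$, so \eqref{factor} applies to all of these points. Together with \eqref{transC}, this yields
\begin{align*}
\Big((1-o(1))\frac\ell K\Big)^r\le\prod_{j=1}^r8\psi(u_j)\psi(v_j)
&=8\psi(u_1)\psi(v_r)\prod_{j=1}^{r-1}8\psi(u_{j+1})\psi(v_j)\\
&\le\frac a8\big((1+o(1))a\big)^r ,
\end{align*}
where the $o(1)$ terms do not depend on $r$. Taking $r$th roots and using $r\le m$ proves the bound.

\emph{2) The bound $K\ge(c_*-o(1))n$.}
Suppose that $K/n\to c<c_*$ along a subsequence. Put $b=\ell/K$. Then $b\to0$ and $a/b\to c\ge1$.

For each of the two ends of $[0,1]$, number the transitions starting from that end. Describe a transition by the distances $bx<by$ of its endpoints from that end, and say that it has \emph{type} $j$ if the nearer endpoint lies in $A_j$. While $y$ stays bounded, a transition of type $0$ at either end has the coordinates
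\[
\big(\ln(y/x),\ (1+o(1))\,b(y-x)\big).
\]
For type $1$ the two coordinates are exchanged. In both cases \eqref{factor} and \eqref{transC} give
\begin{equation}\label{length}
y-x\ge\Gamma(x,y)\ge1-o(1).
\end{equation}
Pass to a diagonal subsequence such that, for each end and each $i$, the $i$th transition is either eventually absent, or has an eventually constant type and a limit $(x,y)\in[0,\infty]^2$. If the limit is finite, call $[x,y]$ a \emph{limit interval} of that end. By \eqref{length}, limit intervals satisfy $y\ge T(x)$, that is, $y-x\ge W(x)\ge1$. Those of one end have disjoint interiors. Since $W(x)\to\infty$, only finitely many have length below any given bound.

The following claim is shown next. For each type and each $u\in(0,\infty)$, there is a limit interval of that type with
\begin{equation}\label{claim}
y\le e^ux,\qquad y-x\le c/\psi(u).
\end{equation}
Let $\eta>0$ and $v=(1+\eta)a/\psi(u)$. By \eqref{factor}, eventually $C(u,v)\ge a$, so $B(u,v)$ is served. Hence some transition has coordinates $u'\le u$, $v'\le v$. Since
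\[
(1-o(1))b\le C(u',v)=(1+o(1))v\psi(u')
\]
and $v=O(b)$, the coordinate $u'$ is bounded away from zero. By \eqref{odds}, the point $(p',q')$ with coordinates $(u',v')$ has $q'=O(b)$. The transition is either the rising interval $[p',q']$ or the falling interval $[1-q',1-p']$. So it lies within $O(b)$ of an end, and has type $0$ there. Its index from that end is bounded, by \eqref{length}. Therefore a limit interval of type $0$ satisfies \eqref{claim} with $(1+\eta)c$ in place of $c$. There are finitely many candidates, so one may let $\eta\to0$. The same argument for $B(v,u)$ proves the claim for type $1$.

Letting $u\to\infty$ in \eqref{claim} gives a limit interval of each type with $W(x)\le y-x\le c$. Such an interval is the first one of its end. Otherwise $x\ge T(0)$, and then $W(x)\ge W(T(0))=V(0)\ge c_*$. Hence the first intervals of the two ends have different types, and both satisfy $W(x)\le c$.

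Of these two, let $I$ be one with the smaller left endpoint $x_0$. Any other limit interval of the same type as $I$ is not first at its end, so it has $x\ge T(x_0)$. If $u<u_0:=\ln(T(x_0)/x_0)$, then $I$ violates the first inequality in \eqref{claim}. The claim must hold for another interval of its type, which gives $W(T(x_0))\le c/\psi(u)$. Letting $u\uparrow u_0$ and using \eqref{param} yields $V(x_0)\le c$. Together with $W(x_0)\le c$, this contradicts \eqref{WV}.

\emph{3) Construction.}
Fix $\eta\in(0,1)$ and put
\[
\alpha=(1-\eta)a,\qquad \rho=(8/\alpha)^{1/m},\qquad \beta=\alpha/\rho .
\]
Assume first that $m$ is finite and that one of the following holds:
\begin{itemize}
\item[(i)] $m$ is odd and $\rho\ge(1+\eta)c_*$;
\item[(ii)] $m$ is even and $\rho\to\infty$.
\end{itemize}
Define $m$ \emph{targets} $(u_j,v_j)$ by
\[
\psi(u_j)=\rho^{-j},\qquad v_j=u_{m+1-j},\qquad 1\le j\le m .
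\]
Since $8\psi(u_j)\psi(v_j)=8\rho^{-m-1}=\beta$, each target has Chernoff information $(1+o(1))\beta$.

Every pair in $\mathcal P(n,\varepsilon)$ can operate at a target. Indeed, by \eqref{point} and \eqref{factor}, it has an operating point with $\psi(u)\psi(v)>\alpha/8=\rho^{-m}$. Let $j\ge1$ be the least integer with $\psi(u)\ge\rho^{-j}$. Then $j\le m$ and $\psi(u)\le\rho^{1-j}$, so $\psi(v)>\rho^{j-m-1}$. Thus $u\ge u_j$ and $v\ge v_j$, and Lemma~\ref{lem:order} applies.

It remains to accommodate all targets in one rule. Let $I_j=[p_j,q_j]$, where $(p_j,q_j)$ has the coordinates $(u_j,v_j)$. Note that $I_{m+1-j}=1-I_j$. Intervals will be declared rising or falling, and then have coordinates as in Section~\ref{sec:con}.

In case (i), define $x_j$ by $W(x_j)=\rho^j$. For $j\le(m+1)/2$ one has $\psi(v_j)\le\rho^{-m/2}\to0$, so $v_j=(1+o(1))\beta\rho^j$. By \eqref{odds} and \eqref{param}, uniformly in these $j$,
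\[
\frac{p_j}{1-p_j}=(1+o(1))\,\beta x_j,\qquad \frac{q_j}{1-q_j}=(1+o(1))\,\beta\,T(x_j).
\]
By \eqref{WV}, $W(T(x_j))\le c_*\rho^j<W(x_{j+1})$, so $T(x_j)<x_{j+1}$. As $W$ is concave and positive, $W(x)/x$ is decreasing. Hence
\[
\frac{T(x_j)}{x_{j+1}}\le\frac{W(T(x_j))}{W(x_{j+1})}\le\frac{c_*}\rho\le\frac1{1+\eta}.
\]
Eventually, therefore, $q_j<p_{j+1}$ for all $j<(m+1)/2$, and by symmetry for all $j<m$. Declare $I_j$ rising for odd $j$ and falling for even $j$. A rising $I_j$ has the coordinates of target $j$. A falling $I_j$ has those of target $m+1-j$, which is again an even index. So every target occurs.

In case (ii), take $I_j$ as a rising interval for each $j\le m/2$. Take as a falling interval $I_j'=[p_j',q_j']$, where $(p_j',q_j')$ has the coordinates $(u_j/(1+\eta),v_j)$. All $u_j$ and $v_j$ now tend to zero uniformly. By \eqref{odds}, both endpoints of $I_j$ have odds $(1+o(1))\rho^{2j-m-1}$, and both endpoints of $I'_j$ have odds $(1+\eta+o(1))\rho^{2j-m-1}$. Hence $I_1,I_1',I_2,I_2',\dots$ are eventually disjoint and in increasing order. The falling interval $I_j'$ has the coordinates $(v_j,u_j/(1+\eta))$, which do not exceed those of target $m+1-j$.

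In both cases there are $m$ disjoint intervals, alternately rising and falling. Each has Chernoff information at least $\beta'=(1-o(1))\beta/(1+\eta)$. Let $t_1<\dots<t_m$ be their Chernoff thresholds, and define
\begin{equation}\label{rule}
g(k)=\#\{j:t_j<k/K\}\bmod 2 .
\end{equation}
By Lemma~\ref{lem:order}, every pair in $\mathcal P(n,\varepsilon)$ has an operating point $(x,y)$ such that $[x,y]$ is one of the rising intervals, or, after complementing the bits, an operating point $(y,x)$ such that $[x,y]$ is one of the falling ones. Let $z\in\{x,y\}$ be the probability of sending $1$ under the true hypothesis. The rule \eqref{rule} errs only if $k/K$ reaches or passes one of the at most two thresholds adjacent to $z$. Every threshold satisfies $D(t_j\|z)\ge\beta'$, because $z$ is not interior to any of the intervals. By Chernoff's bound, $R\le2e^{-K\beta'}$. The rule is therefore universal whenever
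\begin{equation}\label{suff}
K\ge\frac{\ell+\ln2}{\beta'}=(1+o(1))\,\frac{(1+\eta)(\ell+\ln 2)\,\rho}{\alpha}.
\end{equation}

For a general sequence, pass to a subsequence on which either $\rho\to\infty$ and $m$ has constant parity, or $\rho$ is bounded. The first alternative is covered by (i) and (ii). In the second, $m\to\infty$, where $m=\infty$ and $\rho=1$ are allowed. Replace $m$ by the largest odd $m'\le m$ with $(8/\alpha)^{1/m'}\ge(1+\eta)c_*$. Then (i) holds, and $m'\to\infty$ implies
\[
(8/\alpha)^{1/m'}=(1+o(1))\max\{\rho,(1+\eta)c_*\}.
\]
Finally, $\ell/\alpha=n/(1-\eta)$ and $\rho\le(8/a)^{1/m}/(1-\eta)$. Letting $\eta\to0$ in \eqref{suff} completes the proof.
\end{proof}

\begin{exmp}
For $m=1$, the rule \eqref{rule} is majority voting. It needs $(8+o(1))n^2/\ell$ sensors, and no monotone rule does better. At a given error level, the relation between the two network sizes, which is described as exponential in \cite{GZ}, is thus quadratic in the worst case. For $m=2$, the rule decides for $\mathcal H_1$ only if the fraction of ones lies in a short window near $\sqrt{\ell/(8n)}$. This already reduces the number of sensors to about $n\sqrt{8n/\ell}$.
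\end{exmp}

\begin{rem}
Networks of equal size can be compared as well. Fix $c>c_*$, and carry out the construction for $m=\infty$ with $\alpha=(1-\eta)ca$. It then covers all pairs in $\mathcal P(n,\varepsilon^c)$, and for small $\eta$ the choice $K=n$ satisfies \eqref{suff}. So, in the limit \eqref{regime}, one predetermined rule reaches error $\varepsilon$ whenever a DDN-WF of the same size reaches $\varepsilon^c$.
\end{rem}

\subsection{Generalizations}

\subsubsection{Fixed Error Probability}
The order of growth does not require $\varepsilon\to0$.
\begin{prop}\label{prop:fixed}
For fixed $\varepsilon\in(0,1/2)$ and $n\to\infty$, $K_m(n,\varepsilon)=\Theta(n^{1+1/m})$, with constants that depend only on $\varepsilon$. In particular, $O(n)$ sensors suffice if and only if $m=\Omega(\log n)$.
\end{prop}
The proof is given in Appendix~\ref{app:fixed}.

\subsubsection{Non-identical Decision Rules}
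If the sensors may differ, some of them can send constant bits. With an arbitrary fusion rule, $O(\log n)$ such sensors could simply spell out the threshold to be used. This is why Problem~\ref{prb2} is posed for counting rules. The quantity $1+1/m$ appears again, now as a factor instead of an exponent.

\begin{thm}\label{thm:non}
In the limit \eqref{regime}, uniformly in $m\in\{1,2,\dots,\infty\}$,
\[
\widetilde K_m(n,\varepsilon)=\Big(1+\frac1m+o(1)\Big)n .
\]
For $m=1$ this is attained by majority voting.
\end{thm}
The proof is given in Appendix~\ref{app:non}.

\subsubsection{Comparison in Terms of Error Probability}
For odd $K$, let $R^K_{\rm maj}$ be the infimum of $R$ under majority voting with arbitrary decision rules. Let $R^K_{\rm WF}$ be the infimum of $R$ over all fusion rules and, as in \cite{GZ}, identical decision rules. Define the maximum loss
\[
L^K=\sup_{(P_0,P_1)}\big(R^K_{\rm maj}-R^K_{\rm WF}\big).
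\]
If the voters are also required to be identical, the loss tends to $1/2$ \cite{GZ}. Without that requirement it is much smaller.

\begin{prop}\label{prop:gold}
Over odd $K$,
\[
\sup_KL^K=\lim_{K\to\infty}L^K=\frac12\Big(\frac{\sqrt5-1}2\Big)^{5/2}\approx0.150 .
\]
\end{prop}
The proof is given in Appendix~\ref{app:gold}. Unlike the two theorems, this proposition restricts the DDN-WF to identical decision rules.

\section{Conclusions}\label{sec:end}
The fusion rule of a network without a fusion center has been treated as a design variable that must be chosen once for all distributions. With identical sensors, the large loss of majority voting is shared by every monotone rule. It is not inherent in the absence of a fusion center. A rule with $m$ switches needs order $n^{1+1/m}$ sensors, and with logarithmically many switches the cost falls to the factor $c_*\approx2.557$, which no predetermined rule can improve. With non-identical sensors and counting rules, the cost is the factor $1+1/m$. The constants hold for small error probabilities and $n$ large compared with $\ln(1/\varepsilon)$. Their values for a fixed error probability, or for a fixed positive error exponent, have not been determined.

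\appendices

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
The ratio $(e^{su}-1)/(e^u-1)$ is the distribution function, at $s$, of the density proportional to $e^{ux}$ on $[0,1]$. For $0<s<1$ it decreases strictly to $0$ as $u$ grows. For finite $u$, $H_s(u)$ is jointly continuous and vanishes at $s=0$ and $s=1$, so the supremum is attained in $(0,1)$. Hence $\psi$ is continuous, strictly increasing, and tends to $1=\psi(\infty)$. Uniformly in $s$,
\begin{equation}\label{Hs}
H_s(u)=\tfrac12s(1-s)u+O(u^2)\qquad(u\to0),
\end{equation}
which gives $\psi(u)\sim u/8$.

From $q-p=p(e^u-1)=(1-q)(e^v-1)$ one obtains
\[
1-M(s)=(q-p)\big(H_s(u)+H_{1-s}(v)\big),\qquad q-p=\frac{(1-e^{-u})(1-e^{-v})}{1-e^{-u-v}},
\]
and these identities extend to $u=\infty$. By symmetry and compactness it suffices to prove \eqref{factor} along sequences with $v\to0$ and $u\to u_0\in[0,\infty]$. If $u_0>0$, then $q-p\sim v$, and the supremum of the bracket over $s$ is $\psi(u)+o(1)$. If $u_0=0$, then $q-p\sim uv/(u+v)$, and by \eqref{Hs} the supremum is asymptotic to $(u+v)/8$. In both cases
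\[
\sup_s(1-M(s))\sim v\psi(u)\sim8\psi(u)\psi(v)\to0 .
\]
Since $-\ln M\sim1-M$ as $M\to1$, \eqref{factor} follows.\hfill$\square$

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Let $Q_0$ and $Q_1$ be the laws of the vector of bits. The minimum of $P_{F_0}+P_{M_0}$ over all fusion rules is $\sum\min\{Q_0,Q_1\}$. In part (a) this is at most $\inf_sM(s)^n\le e^{-na}=\varepsilon$.

In part (b) one may assume $\ell>16$ and $N\bar C<\ell$, so that $\bar C<1$. Let $M_i(s)$ be the function $M(s)$ of bit $i$. The function $\mu(s)=\sum_i\ln M_i(s)$ is convex on $(0,1)$, with $-N\bar C\le\mu\le0$. Put $\eta=\ell^{-1/4}$, and let $s$ minimize $\mu$ on $[\eta,1-\eta]$. At this point,
\begin{equation}\label{tangent}
\min\{\mu-s\mu',\ \mu+(1-s)\mu'\}\ge\mu/(1-\eta).
\end{equation}
This is clear if $\mu'=0$. If $\mu'<0$, then $s=1-\eta$, and convexity gives $\mu-s\mu'\le\mu(0+)\le0$. Thus $\mu'\ge\mu/(1-\eta)$, which implies \eqref{tangent}. The case $\mu'>0$ is symmetric.

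Consider the product measure $Q=Q_0^{1-s}Q_1^se^{-\mu}$. Under $Q$, the log-likelihood ratio $X=\sum_iX_i$ is finite and has mean $\mu'$. The function
\[
f(x)=(1-s)e^{-sx}+se^{(1-s)x}-1
\]
satisfies $f(0)=f'(0)=0$ and $f''\ge\eta^2/2$, so $f(x)\ge\eta^2x^2/4$. Summing over the values of bit $i$ that are possible under both hypotheses gives $M_iE_Qf(X_i)\le1-M_i$. Therefore
\[
E_QX_i^2\le4\eta^{-2}(e^{\bar C}-1)\le8\bar C\eta^{-2},\qquad \operatorname{Var}_QX\le8\ell^{3/2}.
\]
By Chebyshev's inequality, $|X-\mu'|\le4\ell^{3/4}$ with $Q$-probability at least $1/2$. On the support of $Q$ one has $Q_0=Qe^{\mu-sX}$ and $Q_1=Qe^{\mu+(1-s)X}$. With \eqref{tangent},
\[
2\varepsilon\ge\sum\min\{Q_0,Q_1\}\ge\frac12\exp\Big(-\frac{N\bar C}{1-\eta}-4\ell^{3/4}\Big).
\]
Taking logarithms proves the claim.\hfill$\square$

\section{Proof of Lemma~\ref{lem:W}}\label{app:W}
As $u$ decreases from $\infty$ to $0$ in \eqref{param}, $x$ increases continuously from $0$ to $\infty$, and $W$ from $1$ to $\infty$. The function $\Gamma$, extended by $\Gamma(x,x)=0$, is a supremum of convex functions. So its sublevel set $\{(x,y):0\le x\le y\le T(x)\}$ is convex, and $T$ and $W$ are concave. Next,
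\[
V(x)=1+\frac{W(T(x))-W(x)}{T(x)-x}.
\]
The fraction is the slope of a chord of the concave function $W$, and both endpoints of the chord increase with $x$. Hence $V$ is nonincreasing. It is also continuous, and $V(0)=W(1)>W(0)$. Therefore $V=W$ at exactly one point.\hfill$\square$

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
In the notation of Appendix~\ref{app:conv}, $R\le\varepsilon$ implies that the total variation distance of $Q_0$ and $Q_1$ is at least $1-2\varepsilon$. By the Cauchy--Schwarz inequality, its square is at most $1-e^{2\mu(1/2)}\le1-e^{-2N\bar C}$. Hence, for every $N$,
\[
N\bar C\ge\lambda:=-\tfrac12\ln\big(4\varepsilon(1-\varepsilon)\big)>0 .
\]
Use this bound in place of Lemma~\ref{lem:conv}(b). Parts 1 and 3 of the proof of Theorem~\ref{thm:main} then require only $a\to0$. Part 1 gives $K\ge(1-o(1))(\lambda/a)(8/a)^{1/m}$. Part 3, with $\eta=1/2$ and $\alpha=\lambda/(2n)$, shows through \eqref{suff} that $O(n\max\{1,(16n/\lambda)^{1/m}\})$ sensors suffice. Both bounds are of order $n^{1+1/m}$, uniformly in $m$.\hfill$\square$

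\section{Proof of Theorem~\ref{thm:non}}\label{app:non}
It suffices to treat a fixed finite $m$. The case $m\to\infty$ then follows from \eqref{trivial}, because $\widetilde K_m$ is nonincreasing in $m$.

\emph{Upper bound.}
Fix $\eta\in(0,1/2)$ and put $\alpha=(1-\eta)a$. Let
\[
d=\Big\lceil\frac{\ell+\ln2}{m\alpha}\Big\rceil,\qquad N=md,\qquad h=\lceil\eta d\rceil,\qquad K=(m+1)d+h .
\]
Eventually $2h\le d$. Let $g(k)=1$ if $id<k<id+h$ for some integer $1\le i\le m/2$, or if $m$ is odd and $k>(m+1)d/2$. Let $g(k)=0$ otherwise. This rule has at most $m$ switches.

By \eqref{point}, Lemma~\ref{lem:order} and the continuity properties of $C$, each pair in $\mathcal P(n,\varepsilon)$ has an operating point $(p,q)$ with finite coordinates and Chernoff information exactly $\alpha$. Let $t$ be its Chernoff threshold and $j=\lfloor Nt\rfloor$. Let $N$ sensors use this point, and let $Z$ be their number of ones. Both error probabilities of the test $Z>j$ are at most $e^{-N\alpha}\le\varepsilon/2$. Pinsker's inequality gives $q-p=O(\sqrt\alpha)$. So, by Hoeffding's inequality, the event $|Z-j|\ge h$ has probability $e^{-\Omega(N)}=o(\varepsilon)$ under each hypothesis.

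Choose $i\in\{1,\dots,m\}$ with $(i-1)d\le j\le id$. Of the remaining $d+h$ sensors, let $id-j$ send $1$ and the others $0$. The total count is then $id+(Z-j)$. If $i>(m+1)/2$, complement all bits, so that the count becomes $(m+1-i)d+h-(Z-j)$. In either case $g$ agrees with the test $Z>j$ whenever $|Z-j|<h$. Thus $R\le\varepsilon$ eventually, and $\eta\to0$ gives the upper bound. Majority voting among $2N+1$ sensors reproduces the test $Z>j$ exactly, if $N-j$ of the remaining sensors send $1$ and the others $0$. This proves the statement about $m=1$.

\emph{Lower bound.}
Consider optimum counting rules, and pass to a subsequence with $K/n\to c$. Partition $\{0,\dots,K\}$ into at most $m+1$ blocks of consecutive integers, alternately \emph{low} ($g\le\frac12$) and \emph{high} ($g\ge\frac12$). A boundary between two blocks, located at a half-integer $k$, is given the \emph{position} $k$ if it leads from low to high, and $K-k$ otherwise. Positions are unchanged if $g(k)$ is replaced by $g(K-k)$. Along a further subsequence, the positions divided by $n$ converge to $\kappa_1,\dots,\kappa_r$, with $r\le m$. It will be shown that
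\begin{equation}\label{cover}
\text{for each }\tau\in(0,1)\text{ there is a }j\text{ with }\tau\le\kappa_j\le\tau+c-1 .
\end{equation}
Then $m$ intervals of length $c-1$ cover $(0,1)$, so $c\ge1+1/m$.

Fix $\tau$, and take the Bernoulli pair with parameters $\tau<\tau+\delta$ and Chernoff information $a$. It belongs to $\mathcal P(n,\varepsilon)$, and \eqref{factor} gives
\begin{equation}\label{delta}
\frac{\delta^2}{\tau(1-\tau)}=(8+o(1))a .
\end{equation}
Let $(p_i,q_i)$ be operating points that reach $R\le\varepsilon$, and let $S$ be the total count. Put
\[
z=\sum_ip_i,\qquad\Delta=\sum_i(q_i-p_i),\qquad\sigma^2=\sum_ip_i(1-p_i).
\]
After complementing all bits and reflecting $g$ if necessary, $\Delta\ge0$. The likelihood ratio of the pair is $1+O(\delta)$, so $|q_i-p_i|=O(\delta)p_i(1-p_i)$. Hence $\Delta=O(\delta\sigma^2)=o(n)$, and the variance of $S$ under $\mathcal H_1$ is $(1+o(1))\sigma^2$. Moreover $\sigma\to\infty$, because $1-2\varepsilon\le\sum_i|q_i-p_i|=O(\delta\sigma^2)$.

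The first step is to show that
\begin{equation}\label{defl}
\Delta^2/\sigma^2\ge(8-o(1))\ell .
\end{equation}
Tilting by $e^{\theta S}$ keeps the bits independent, and changes the variance of each by a factor between $e^{-|\theta|}$ and $e^{|\theta|}$. Under each hypothesis, therefore, a tilt with $|\theta|=(1+o(1))\Delta/(2\sigma^2)=o(1)$ moves the mean of $S$ to $z'=z+\Delta/2$. Integrating the variance along the tilt gives
\[
\theta z'-\ln Ee^{\theta S}=(1+o(1))\frac{\theta^2\sigma^2}2=(1+o(1))\frac{\Delta^2}{8\sigma^2}.
\]
Since $z$ and $K-z$ are at least $\sigma^2$, the interval $[z'-\sigma,z'+\sigma]$ eventually lies in $[0,K]$. It contains an interval $J$ of length $\sigma/(m+1)$ whose integers lie in one block. By the Berry--Esseen theorem, both tilted laws give $J$ probability at least some $c_m>0$. Undoing the tilt, under each hypothesis,
\[
P[S\in J]\ge c_m\exp\Big(-(1+o(1))\frac{\Delta^2}{8\sigma^2}-\frac\Delta\sigma\Big).
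\]
Under one of the hypotheses, the rule errs with probability at least $1/2$ throughout $J$. So the right hand side is at most $2\varepsilon$, which proves \eqref{defl}.

Next, put $w_i=\min\{p_i/\tau,(1-p_i)/(1-\tau)\}$ and $w=\sum_iw_i$. Lemma~\ref{lem:order} gives $q_i-p_i\le\delta w_i$. The larger of the two ratios in $w_i$ is at least $1$, so $p_i(1-p_i)\ge\tau(1-\tau)w_i$. Hence $\Delta^2/\sigma^2\le w\delta^2/(\tau(1-\tau))$. By \eqref{delta} and \eqref{defl}, $w\ge(1-o(1))n$. Consequently
\begin{equation}\label{z}
z\ge\tau w\ge(\tau-o(1))n,\qquad K-z\ge(1-\tau)w\ge(1-\tau-o(1))n .
\end{equation}

Finally, Chebyshev's inequality and $R\le\varepsilon$ show that some count within $3\sigma$ of $z$ has $g<\frac12$, and some count within $3\sigma$ of $z+\Delta$ has $g>\frac12$. By \eqref{defl}, $\Delta/\sigma\to\infty$, so the first count is the smaller one. A boundary from low to high lies between them, at position $z+o(n)$. Together with \eqref{z}, this proves \eqref{cover}.\hfill$\square$

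\section{Proof of Proposition~\ref{prop:gold}}\label{app:gold}
Write $K=2N-1$. Fix a decision rule of the DDN-WF, without loss of generality with $p\le q$. Let $r\le1/2$ be the least value of $R$ for $N$ copies of its bit. By the Neyman--Pearson lemma, $r$ is attained by a test $Z+\xi>j$. Here $Z$ is the number of ones, $0\le j\le N$, and $\xi$ is an independent random bit.

Majority voting can reproduce this test. If $1\le j\le N-1$, let $N$ sensors produce $Z$, let one send $\xi$, let $N-1-j$ send $1$ and let $j-1$ send $0$. If $j=0$, one of the $N$ sensors sends the OR of its bit and $\xi$, and the $N-1$ remaining sensors send $1$. If $j=N$, it sends the AND, and the remaining sensors send $0$. Hence $R^K_{\rm maj}\le r$.

Assume $r>0$, since otherwise there is no loss. The error pairs of all tests on $N$ bits form a convex set containing $(1,0)$ and $(0,1)$. Separating it from the open quadrant in which both errors are below $r$ gives weights $\lambda_0,\lambda_1\ge1$ with $\lambda_0+\lambda_1=1/r$ and $\lambda_0P_{F_0}+\lambda_1P_{M_0}\ge1$ for every test. Equivalently, $\sum\min\{\lambda_0Q_0,\lambda_1Q_1\}\ge1$, where $Q_0,Q_1$ are the laws of the $N$ bits. A minimum of products is at least the product of the minima. So every test on $2N$ bits, and hence on $K$ bits, satisfies $\lambda_0^2P_{F_0}+\lambda_1^2P_{M_0}\ge1$. The DDN-WF therefore has
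\[
R\ge\frac1{\lambda_0^2+\lambda_1^2}\ge\frac1{1+(1/r-1)^2}.
\]
With $t=1-2r$, the loss is at most
\begin{equation}\label{gold}
r-\frac{r^2}{r^2+(1-r)^2}=\frac{t(1-t^2)}{2(1+t^2)} .
\end{equation}
On $[0,1]$ this is largest at $t^2=\sqrt5-2$, where it equals the stated constant. Let $r_*$ be the corresponding value of $r$.

For the lower bound take $B(\infty,v)$, which corresponds to the extremal operating characteristic in \cite{GZ}, with $1/(1+e^{Nv})=r_*$. For any decision rule, the probability of sending $0$ under $\mathcal H_1$ is at least $e^{-v}$ times that under $\mathcal H_0$. The two hypotheses can thus be coupled so that each zero sent under $\mathcal H_0$ remains a zero under $\mathcal H_1$, independently, with probability at least $e^{-v}$. Majority voting decides for $\mathcal H_0$ exactly when there are at least $N$ zeros. Hence $P_{M_0}\ge e^{-Nv}(1-P_{F_0})$, and $R^K_{\rm maj}\ge r_*$.

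The DDN-WF lets every sensor send its observation. It decides for $\mathcal H_1$ if some bit is $1$, and otherwise with probability $1/(1+e^{Kv})$. This gives $R=1/(1+e^{Kv})$. Since $K/N\to2$, the resulting lower bound on $L^K$ tends to \eqref{gold} at $r=r_*$.\hfill$\square$

\end{document}
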